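\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Ques}{Question}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\wt}{\widetilde}

\title{On the Information Lost by Taking Ratios of Jointly Fr\'echet Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much statistical information can be lost when a jointly Fr\'echet vector with standard marginals is replaced by the ratios of its coordinates. Suppose that the ratio laws of two such vectors in dimension $d$ are at Hellinger distance $h$. Then, up to a constant depending only on $d$, the squared Hellinger distance between the full laws is at most $h^2\log(e+1/h)$ for $d=2$ and at most $h^{d/(d-1)}$ for $d\ge3$. The spectral measures are arbitrary, and both orders are attained. Hence two laws that can be told apart from $n$ full observations can be told apart from $O(n\log n)$ ratios when $d=2$, and from $O(n^{2-2/d})$ ratio vectors for fixed $d\geq3$. For some pairs of laws, every test based on ratios needs a sample of that order. For $d=2$ we also find the worst loss at each given law, up to absolute constants. It is governed by a uniform version of the ratio tail index of Wang (2011), and it is unbounded whenever the ratio tail index equals one.

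\medskip\noindent{\bf Keywords:} Multivariate Fr\'echet distribution, ratio tail index, quotient correlation, Hellinger distance, sample complexity, logistic model
\end{abstract}

\section{Introduction}

A random vector $X=(X_1,\dots,X_d)$, $d\ge2$, is {\it jointly $1$-Fr\'echet} if every non-trivial max-linear combination of its coordinates is $1$-Fr\'echet. It is {\it standard} if $\PP(X_j\le t)=e^{-1/t}$ for all $j$ and $t>0$. Let $\F_d$ be the set of laws of such standard vectors. Up to marginal transformations, these are the possible limit laws of componentwise maxima.

Several statistical procedures for $\F_d$ use an observation only through its {\it ratio vector} $R=X/X_d$. Examples are the estimator of Cap\'era\`a et al.\ (1997), its multivariate version in Zhang et al.\ (2008), and the gamma test of independence of Zhang (2008), which uses the largest and the smallest ratio in a bivariate sample. Wang (2011) computed the joint law of $(X_1/X_2,X_2)$ and characterized the regular variation of $X_1/X_2$, calling its index the {\it ratio tail index}. He showed that the gamma test is consistent when the indices of both $X_1/X_2$ and $X_2/X_1$ exceed one. He also gave a model with indices equal to one in which the limiting power is below one.

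We ask how far such guarantees can be improved if any function of the ratios may be used. The benchmark is the best procedure based on the full vectors. The number of observations needed to separate two laws is of the order of the inverse squared Hellinger distance. So we must compare the distance $H$ between two laws in $\F_d$ with the distance $h\le H$ between their ratio laws.

Our main result (Theorem~\ref{thm:main}) is
\begin{equation}\label{eq:Psi}
H^2\le C_d\,\Psi_d(h^2),\qquad
\Psi_d(x)=\begin{cases}x\log(e+1/x),& d=2,\\ x^{d/(2d-2)},& d\ge3,\end{cases}
\end{equation}
with $\Psi_d(0)=0$. It holds for all pairs in $\F_d$, including laws without densities, and $\Psi_d$ is optimal up to a constant factor for each $d$. In the worst case, passing to ratios therefore turns a sample size $n$ into one of order $n\log n$ for $d=2$, and of order $n^{2-2/d}$ for $d\ge3$ (Corollary~\ref{coro:test}). No modulus that tends to zero with $h$ works in all dimensions at once (Example~\ref{ex:dim}).

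For $d=2$ we also identify where the loss occurs (Theorem~\ref{thm:local}). Given a law in $\F_2$, let $\alpha_*\in[1,\infty]$ be the essential infimum of the slope of the log-odds of $\{X_1/X_2\le t\}$, as a function of $\log t$. This number never exceeds the ratio tail index, when the latter exists. The supremum of $H^2/h^2$ over all other laws in $\F_2$ is of order $1-\log(1-1/\alpha_*)$. In particular, it is finite exactly when $\alpha_*>1$.

It is known that the ratio law determines the full law. This is the basis of the estimators cited above, and it yields stability of distribution functions (Lemma~\ref{lem:V}). For Kolmogorov and Wasserstein distances between max-stable laws, see Hashorva (2025). Bounds in those weak distances do not control the Hellinger distance. Ghoudi et al.\ (1998) found the conditional law of a bivariate vector given its ratio, and Shi (1995) used a similar decomposition for the multivariate logistic model. The non-regularity of that model at independence goes back to Tawn (1988, 1990), and it supplies our sharpness example. We know of no earlier bound on $H$ in terms of $h$ over all of $\F_d$, even for $d=2$.

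The main step is a formula for the conditional law of $X$ given $R$ (Proposition~\ref{prop:1}). It involves a polynomial of degree at most $d-1$. The coefficients come from applying fixed positive kernels to powers of the ratio law, so Jensen's inequality and Hardy's inequality control how they change. The Remez inequality for polynomials then gives the exponent $d/(d-1)$.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the two theorems. Examples, including the one that proves sharpness, are in Section~\ref{sec:examples}. Section~\ref{sec:tests} draws the statistical consequences. Proposition~\ref{prop:1} is proved in Section~\ref{sec:proof}, and Section~\ref{sec:discussion} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $c$ and $C$ for positive constants that depend only on $d$ and may change from line to line. Inequalities and maxima of vectors are coordinatewise.

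By de Haan (1984), each $P\in\F_d$ has {\it spectral functions} $f_1,\dots,f_d\ge0$ on a measure space $(S,\nu)$, each with integral one, such that
\[
\PP(X\le x)=e^{-V(x)},\qquad V(x)=\int_S\max_j\frac{f_j}{x_j}\,\dd\nu .
\]
Thus $V(tx)=V(x)/t$. Let $\mu$ be the law of $R=X/X_d$ on $\Theta=(0,\infty)^{d-1}\times\{1\}$.

For $x\in(0,\infty)^d$, put $\phi_x(r)=\log\max_j(r_j/x_j)$. The variable $\max_j(X_j/x_j)/V(x)$ is standard $1$-Fr\'echet. Hence $\phi_x(R)-\log V(x)$ is a difference of two standard Gumbel variables, and
\begin{equation}\label{eq:logV}
\int\phi_x\,\dd\mu=\log V(x),\qquad \operatorname{Var}_\mu(\phi_x)\le 2\pi^2/3 .
\end{equation}
The first identity is the one behind the estimator of Cap\'era\`a et al.\ (1997). It shows that $\mu$ determines $P$.

Objects attached to a second law $\wt P\in\F_d$ carry a tilde. We use the squared Hellinger distance $\mathsf H^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2\in[0,2]$, and set
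\[
H=\mathsf H(P,\wt P),\qquad h=\mathsf H(\mu,\wt\mu),\qquad \sigma=\mu+\wt\mu .
\]
Recall that $\mathsf H$ does not increase under measurable maps, that $\mathsf H^2$ is subadditive over products, and that
\begin{equation}\label{eq:lecam}
\int\Big(\frac{\dd(P-Q)}{\dd(P+Q)}\Big)^2\dd(P+Q)\le2\,\mathsf H^2(P,Q).
\end{equation}
Let $D(r)$ be the squared Hellinger distance between the conditional laws of $X_d$ given $R=r$ under $P$ and $\wt P$. Since $(R,X_d)$ determines $X$, factoring the densities gives
\begin{equation}\label{eq:chain}
H^2=h^2+\int_\Theta D(r)\sqrt{\dd\mu\,\dd\wt\mu}.
\end{equation}
The function $\Psi_d$ is increasing and concave. In particular, $\Psi_d(bx)\le b\Psi_d(x)$ for $b\ge1$, and $x\le C\Psi_d(x)$ on $[0,2]$.

\begin{Lem}\label{lem:V}
If $h^2\le1/2$, then $|\log\wt V(x)-\log V(x)|\le8h$ for all $x\in(0,\infty)^d$.
\end{Lem}
\begin{proof}
Let $\epsilon$ be the difference of the two logarithms and $b$ their average. By \eqref{eq:logV}, $\epsilon=\int(\phi_x-b)\,\dd(\wt\mu-\mu)$. The Cauchy--Schwarz inequality gives
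\[
\epsilon^2\le2h^2\int(\phi_x-b)^2\dd\sigma\le2h^2\big(4\pi^2/3+\epsilon^2/2\big).
\]
Therefore $\epsilon^2\le16\pi^2h^2/3\le64h^2$.
\end{proof}

\section{Ratios and the Hellinger Distance}\label{sec:main}

We first express the conditional law of $X$ given $R$ through $\mu$. Call a family of vectors $y^1,\dots,y^k\in(0,\infty)^d$ {\it essential} if each member is strictly larger than all the others in at least one coordinate. For $1\le k\le d$, $\mathbf r=(r^1,\dots,r^k)\in\Theta^k$ and a Borel set $A\subset\Theta$, define
\[
\kappa_k(\mathbf r;A)=\frac1{k!}\int_{(0,1]^k}\ind\Big\{(t_ir^i)_{i\le k}\text{ is essential},\ \max_it_i>\frac1e,\ \frac{\bigvee_it_ir^i}{\max_it_i}\in A\Big\}\prod_{i=1}^k\frac{\dd t_i}{t_i},
\]
and
\[
m_k(A)=\int\kappa_k(\mathbf r;A)\,\mu^{\otimes k}(\dd\mathbf r).
\]
The kernels $\kappa_k$ do not depend on $P$, and $m_1=\mu$.

Put $L=\max_{i,j}|\log r^i_j|$. In an essential family, each $t_i$ is at least $e^{-2L}\max_lt_l$. Hence $\kappa_k(\mathbf r;\Theta)\le(1+2L)^k$. As $|\log R_j|\le|\log X_j|+|\log X_d|$, it follows that
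\begin{equation}\label{eq:moments}
\sup_{P\in\F_d}\int\kappa_k(\mathbf r;\Theta)^b\,\mu^{\otimes k}(\dd\mathbf r)<\infty\qquad\text{for every }b>0.
\end{equation}

Let $\pi_k$ be the polynomial of degree $k-1$ with
\begin{equation}\label{eq:pi}
\int_0^\infty w^s\pi_k(w)e^{-w}\dd w=s^k\,\Gamma(s),\qquad s>0.
\end{equation}
It exists because the monomial $w^{j-1}$ gives the integral $s(s+1)\cdots(s+j-1)\Gamma(s)$. For instance, $\pi_1=1$ and $\pi_2=w-1$.

Let $\mathcal Q$ be the set of polynomials $q$ of degree at most $d-1$ for which $q(w)e^{-w}$ is a probability density on $(0,\infty)$. All norms on a finite-dimensional space are equivalent. So the coefficients of every $q\in\mathcal Q$ in the basis $\pi_1,\dots,\pi_d$ are bounded by $C$.

\begin{Prop}\label{prop:1}
Let $P\in\F_d$. Each $m_k$ has a density $a_k$ with respect to $\mu$. For $\mu$-almost every $r$, the polynomial $q_r=\sum_{k=1}^da_k(r)\pi_k$ belongs to $\mathcal Q$, and given $R=r$ the variable $W=V(X)=V(r)/X_d$ has density $q_r(w)e^{-w}$.
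\end{Prop}

The proof is in Section~\ref{sec:proof}. We set $q_r=1$ on the exceptional set, so that $0\le a_k\le C$ everywhere.

\begin{Rem}\label{rem:two}
For $d=2$, we identify $r$ with $z=\log r_1$ and write $G$ for the distribution function of $\log(X_1/X_2)$. The measure $\kappa_2(z^1,z^2;\cdot)$ is one half of Lebesgue measure on the interval between $z^1$ and $z^2$. Therefore
\begin{equation}\label{eq:two}
m_2(\dd z)=G(z)(1-G(z))\,\dd z,\qquad q_z(w)=p(z)+(1-p(z))w,
\end{equation}
where $p=1-a_2$. Since $q_z\ge0$, we have $0\le p\le1$ and $m_2\le\mu$. In this case Proposition~\ref{prop:1} is a form of the formulas of Ghoudi et al.\ (1998) and Wang (2011, Proposition 1).
\end{Rem}

The next lemma compares two conditional laws. We use the inequality of Remez (1936) in the following form. If $q$ is a polynomial of degree at most $d-1$, and $E$ is a subset of a unit interval $J$ with Lebesgue measure $|E|>0$, then
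\[
\max_J|q|\le(4/|E|)^{d-1}\sup_E|q| .
\]

\begin{Lem}\label{lem:poly}
Let $q=\sum a_k\pi_k$ and $\wt q=\sum\wt a_k\pi_k$ belong to $\mathcal Q$. Let $|\epsilon|\le1/4$ and $\delta=|\epsilon|+\sum_k|a_k-\wt a_k|$. The squared Hellinger distance $D$ between the densities
\[
q(w)e^{-w}\qquad\text{and}\qquad e^\epsilon\,\wt q(e^\epsilon w)\exp(-e^\epsilon w)
\]
satisfies $D\le C\Psi_d(\delta^2)$. If $d=2$ and $q\ge p>0$ on $(0,\infty)$, then also $D\le C\delta^2\log(e/p)$.
\end{Lem}
\begin{proof}
We may assume $\delta>0$. Write the second density as $q^*(w)e^{-w}$. Differentiating in $\epsilon$ and using $1-e^\epsilon\le1/4$, we obtain
\[
|q^*-q|\le\delta g,\qquad\text{where } g(w)=C(1+w)^de^{w/4}\ge1 .
\]
Thus
\[
(\sqrt{q^*}-\sqrt q)^2\le\min\Big(\delta g,\frac{\delta^2g^2}q\Big)\le\frac{\delta^2g^2}{\max(q,\delta)} .
\]
In terms of the finite measure $\tau(\dd w)=g(w)^2e^{-w}\dd w$, this gives
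\begin{equation}\label{eq:layer}
D\le\delta^2\int_\delta^\infty\tau\{q\le y\}\,\frac{\dd y}{y^2}.
\end{equation}

For $j=0,1,\dots$, let $M_j$ be the maximum of $q$ on $[j,j+1]$. Equivalence of norms, applied to $q(j+\cdot)$, shows that
\[
q(w)\le CM_j(1+j)^{d-1}(1+w)^{d-1},\qquad w>0.
\]
Integrating against $e^{-w}$ yields $M_j\ge c(1+j)^{1-d}$. By the Remez inequality,
\[
|\{w\in[j,j+1]:q(w)\le y\}|\le4(y/M_j)^{1/(d-1)}\le C(1+j)\,y^{1/(d-1)} .
\]
The density of $\tau$ decays exponentially, so we may sum over $j$ to get
\[
\tau\{q\le y\}\le C\min(1,y^{1/(d-1)}).
\]
The right side of \eqref{eq:layer} is therefore at most $C\delta^{d/(d-1)}$ for $d\ge3$, and at most $C\delta^2(1+\log_+(1/\delta))$ for $d=2$. If $q\ge p$, the integrand vanishes for $y<p$, which gives the last claim.
\end{proof}

Next we show that the coefficients $a_k$ are stable under changes of the ratio law.

\begin{Lem}\label{lem:coef}
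Let $\beta=d/(d-1)$. Then $\int|a_k-\wt a_k|^\beta\dd\sigma\le Ch^\beta$ for $k=1,\dots,d$.
\end{Lem}
\begin{proof}
Since $a_1=\wt a_1=1$, let $k\ge2$. Put $u=\dd\mu/\dd\sigma$, $\wt u=1-u$, and
\[
\Delta=u-\wt u,\qquad\Delta_k=\frac{\dd(m_k-\wt m_k)}{\dd(m_k+\wt m_k)} .
\]
Then, $\sigma$-almost everywhere,
\[
a_k-\wt a_k=2\Delta_k(a_ku+\wt a_k\wt u)-(a_k+\wt a_k)\Delta .
\]
The function $a_ku+\wt a_k\wt u$ is the density of $m_k+\wt m_k$ with respect to $\sigma$, and it is bounded by $C$. Also $\int\Delta^2\dd\sigma\le2h^2$ by \eqref{eq:lecam}, and $\beta\le2$. It thus suffices to prove
\begin{equation}\label{eq:goal}
\int|\Delta_k|^\beta\,\dd(m_k+\wt m_k)\le Ch^\beta .
\end{equation}

{\it The case $d\ge3$.} Let $\Sigma=\mu^{\otimes k}+\wt\mu^{\otimes k}$ and $\xi=\dd(\mu^{\otimes k}-\wt\mu^{\otimes k})/\dd\Sigma$. By \eqref{eq:lecam}, $\int\xi^2\dd\Sigma\le2kh^2$. The finite measure $\Sigma(\dd\mathbf r)\kappa_k(\mathbf r;\dd r)$ has second marginal $m_k+\wt m_k$. Under this measure, $\Delta_k(r)$ is the conditional expectation of $\xi(\mathbf r)$ given $r$. Since $\beta<2$, the inequalities of Jensen and H\"older bound the left side of \eqref{eq:goal} by
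\[
\int|\xi|^\beta\kappa_k(\cdot\,;\Theta)\,\dd\Sigma\le(2kh^2)^{\beta/2}\Big(\int\kappa_k(\cdot\,;\Theta)^{2/(2-\beta)}\dd\Sigma\Big)^{1-\beta/2}.
\]
Now \eqref{eq:moments} gives \eqref{eq:goal}.

{\it The case $d=2$.} Here $k=\beta=2$. Subadditivity of $|\tanh|$ gives
\[
\frac{|xy-x'y'|}{xy+x'y'}\le\frac{|x-x'|}{x+x'}+\frac{|y-y'|}{y+y'}
\]
for nonnegative numbers with $xy+x'y'>0$. So \eqref{eq:two} implies
\[
|\Delta_2|\le\frac{|G-\wt G|}{G+\wt G}+\frac{|G-\wt G|}{2-G-\wt G}.
\]
At a point $z$, the two terms are the absolute values of the $\sigma$-averages of $\Delta$ over $(-\infty,z]$ and over $(z,\infty)$. Apply Hardy's inequality
\[
\int_0^2\Big(\frac1t\int_0^t\varphi\Big)^2\dd t\le4\int_0^2\varphi^2
\]
to $\Delta$ composed with the quantile function of $\sigma$, and to its reflection. It shows that the square of each term has $\sigma$-integral at most $4\int\Delta^2\dd\sigma\le8h^2$ over the complement of the atoms of $\sigma$. The measure $m_2+\wt m_2$ has no atoms and is at most $\sigma$. Hence \eqref{eq:goal} holds with $C=32$.
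\end{proof}

\begin{Thm}\label{thm:main}
For every $d\ge2$ there are constants $c_d,C_d\in(0,\infty)$ with the following properties, where $\Psi_d$ is given by \eqref{eq:Psi}.
\begin{itemize}
\item[(i)] For all $P,\wt P\in\F_d$, we have $h^2\le H^2\le C_d\Psi_d(h^2)$.
\item[(ii)] For every $x\in(0,2]$, there are $P,\wt P\in\F_d$ with $h^2\le x$ and $H^2\ge c_d\Psi_d(x)$. One can take $P$ to have independent coordinates and $\wt P$ to be logistic.
\end{itemize}
\end{Thm}
\begin{proof}
Part (ii) is proved in Example~\ref{ex:logistic}. In (i), the first inequality follows from \eqref{eq:chain}. For the second we may assume $h\le1/32$, because $H^2\le2$.

By Lemma~\ref{lem:V}, $\epsilon(r)=\log(\wt V(r)/V(r))$ satisfies $|\epsilon(r)|\le8h\le1/4$. By Proposition~\ref{prop:1}, the conditional densities of $V(r)/X_d$ given $R=r$, under $P$ and under $\wt P$, are the two densities of Lemma~\ref{lem:poly} with $q=q_r$, $\wt q=\wt q_r$ and $\epsilon=\epsilon(r)$. Let $\delta(r)$ be the corresponding value of $\delta$. Lemma~\ref{lem:coef} gives
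\begin{equation}\label{eq:delta}
\int\delta^{d/(d-1)}\dd\sigma\le Ch^{d/(d-1)} .
\end{equation}
By \eqref{eq:chain} and Lemma~\ref{lem:poly},
\[
H^2\le h^2+C\int\Psi_d(\delta^2)\,\dd\sigma .
\]
For $d\ge3$, the last integral is the one in \eqref{eq:delta}. For $d=2$, Jensen's inequality for the probability measure $\sigma/2$ and \eqref{eq:delta} bound it by $2\Psi_2(Ch^2)\le C\Psi_2(h^2)$.
\end{proof}

For the rest of this section, $d=2$ and we use the notation of Remark~\ref{rem:two}. Define the {\it worst loss at $P$} and the {\it uniform ratio index} of $P$ by
\[
\Lambda(P)=\sup_{\wt P\in\F_2,\ \wt P\ne P}\frac{H^2}{h^2},\qquad
\alpha_*=\operatorname*{ess\,inf}_{\{0<G<1\}}\frac{G'}{G(1-G)} .
\]
Here $G'$ is the almost everywhere derivative, and the essential infimum refers to Lebesgue measure. If $X_1=X_2$ almost surely, then $\alpha_*=\infty$.

By \eqref{eq:two}, $\alpha\le\alpha_*$ if and only if $\alpha m_2\le\mu$. So $\alpha_*\ge1$, and
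\[
p_*:=1-1/\alpha_*
\]
is the essential infimum of $p$ with respect to $\mu$.

\begin{Thm}\label{thm:local}
There are absolute constants $c,C\in(0,\infty)$ such that, for every $P\in\F_2$,
\[
c\log(e/p_*)\le\Lambda(P)\le C\log(e/p_*),
\]
with all three terms infinite when $\alpha_*=1$. If $X_1/X_2$ is regularly varying with index $\alpha$, then $\alpha_*\le\alpha$. In particular, a ratio tail index equal to one implies $\Lambda(P)=\infty$.
\end{Thm}

The lower bound is proved by perturbing the ratio law. We need to know that the perturbed law is again a ratio law. The following criterion restates the characterization of Pickands (1981), and we include the short argument.

\begin{Lem}\label{lem:valid}
Let $G$ be a distribution function with mean zero and $G'\ge G(1-G)$ almost everywhere. Then $G$ is the distribution function of $\log(X_1/X_2)$ under some law in $\F_2$.
\end{Lem}
\begin{proof}
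By Pickands (1981), $V(x_1,x_2)=\ell(x_2/x_1)/x_2$ defines a law in $\F_2$ whenever $\ell$ is convex and $\max(1,t)\le\ell(t)\le1+t$. Let $\zeta$ have distribution function $G$, and put $\ell(t)=\exp\EE(\zeta+\log t)_+$. Then $\ell(t)\ge\max(1,t)$, $\ell(0+)=1$, and $\ell(t)/t\to1$ as $t\to\infty$.

The left derivative of $\ell$ at $e^{-z}$ is $\ell(1)(1-G(z))\exp\int_0^zG$. It is nonincreasing in $z$, because $-\log(1-G)$ is nondecreasing with derivative at least $G$ almost everywhere on $\{G<1\}$. So $\ell$ is convex, and its limits at $0$ and $\infty$ give $\ell(t)\le1+t$.

For the resulting law, \eqref{eq:logV} at $x=(e^z,1)$ reads $\EE(\log(X_1/X_2)-z)_+=\EE(\zeta-z)_+$. This holds for all $z$, so the two variables have the same law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
{\it Upper bound.} Assume $p_*>0$. If $h>1/32$, then $H^2\le Ch^2$. Otherwise, since $q_z\ge p_*$ for $\mu$-almost every $z$, the bound follows from \eqref{eq:chain}, the last claim of Lemma~\ref{lem:poly}, and \eqref{eq:delta}.

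{\it Lower bound.} Always $\Lambda(P)\ge1$. So it suffices to assume $p_*<1/4$ and to prove $\Lambda(P)\ge c\log(1/\eta)$ for each fixed $\eta\in(p_*,1/4)$.

Write $a=a_2=1-p$. The set $\{p\le\eta\}$ has positive $\mu$-measure, hence positive $m_2$-measure. It therefore contains a Borel set of positive Lebesgue measure on which $G(1-G)\ge b$, for some $b>0$. Take a subset $A$ of this set with small Lebesgue measure $l>0$. Then $bl\le\mu(A)\le l$. Define
\[
\varphi(z)=\eta\,|A\cap(-\infty,z]|-\gamma,\qquad
T(y,v)=\frac{ye^v}{1-y+ye^v},\qquad \wt G=T(G,\varphi).
\]
The function $\wt G$ is a distribution function whose mean is finite and continuous in $\gamma$. It is at least $G$ when $\gamma=0$, and at most $G$ when $\gamma=\eta l$. Since $G$ has mean zero, we can choose $\gamma\in[0,\eta l]$ so that $\wt G$ has mean zero.

The log-odds of $\wt G$ equal those of $G$ plus the nondecreasing function $\varphi$, which is not constant on $\{0<G<1\}$. By Lemma~\ref{lem:valid}, $\wt G$ corresponds to some $\wt P\in\F_2$ different from $P$.

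We have $|\varphi|\le l$ and
\[
e^{-|v|}\le\partial_yT\le e^{|v|},\qquad\partial_vT=T(1-T)=y(1-y)\,\partial_yT .
\]
The chain rule, with the mean value theorem at the jumps of $G$, gives
\[
e^{-l}(\mu+\eta\ind_Am_2)\le\wt\mu\le e^l(\mu+\eta\ind_Am_2),\qquad e^{-l}m_2\le\wt m_2\le e^lm_2 .
\]
Hence $\dd\wt\mu/\dd\mu=(1+\eta a\ind_A)(1+O(l))$. For $l\le b\eta^2$, it follows that
\begin{equation}\label{eq:hsmall}
h^2\le C(\eta^2\mu(A)+l^2)\le C\eta^2\mu(A).
\end{equation}
Moreover, almost everywhere on $A$,
\[
\wt p=p'+O(l),\qquad\text{where } p'=p+\frac{\eta a^2}{1+\eta a}\in[p+2\eta/5,\ 2\eta].
\]

For $\eta\le w\le1/2$, the values $p+(1-p)w$ and $p'+(1-p')w$ are both at most $3w$, and they differ by at least $\eta/5$. So the corresponding densities are at squared Hellinger distance at least
\[
\int_\eta^{1/2}\frac{(\eta/5)^2}{12w}e^{-w}\dd w\ge c\eta^2\log(1/\eta).
\]
The actual conditional density under $\wt P$ has $\wt p$ in place of $p'$ and is rescaled by $e^{\epsilon(z)}$. As $l\to0$, both $\wt p-p'$ and $\epsilon$ tend to zero uniformly, the latter by Lemma~\ref{lem:V} and \eqref{eq:hsmall}. By Lemma~\ref{lem:poly} and the triangle inequality, $D(z)\ge c\eta^2\log(1/\eta)$ almost everywhere on $A$ once $l$ is small. Then \eqref{eq:chain} gives
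\[
H^2\ge c\eta^2\log(1/\eta)\mu(A).
\]
Together with \eqref{eq:hsmall}, this proves the lower bound.

{\it The ratio tail index.} Suppose $X_1/X_2$ is regularly varying with index $\alpha$. Then $z^{-1}\log(G(z)/(1-G(z)))\to\alpha$ as $z\to\infty$. The log-odds are nondecreasing, with derivative at least $\alpha_*$ almost everywhere. Hence $\alpha_*\le\alpha$.
\end{proof}

\section{Examples}\label{sec:examples}

Below, $Z_0,Z_1,\dots$ are independent standard $1$-Fr\'echet variables. We begin by completing the proof of Theorem~\ref{thm:main}.

\begin{Example}[The logistic model near independence]\label{ex:logistic}
Let $P$ be the law of $(Z_1,\dots,Z_d)$, and let $\wt V(x)=(\sum_jx_j^{-\alpha})^{1/\alpha}$ with $\eta=1-1/\alpha\in(0,1/16]$. We show that
\begin{equation}\label{eq:sharp}
h^2\le C\eta^2,\qquad H^2\ge c\Psi_d(\eta^2).
\end{equation}
Taking $\eta$ to be a small multiple of $\sqrt x$ then gives Theorem~\ref{thm:main}(ii). For $d=2$, the second bound reflects the $n\log n$ normalization found by Tawn (1988).

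Let $U>0$ be independent of the $Z_j$, with $\EE e^{-tU}=\exp(-t^{1/\alpha})$. Then $((UZ_j)^{1/\alpha})_{j\le d}$ has law $\wt P$, and $U$ cancels in the ratios. So $h^2$ is at most $d$ times the squared Hellinger distance between the laws of $\log Z_1$ and $\alpha^{-1}\log Z_1$. The Gumbel scale family has finite Fisher information, whence $h^2\le C(\log\alpha)^2\le C\eta^2$.

To bound $H$ from below, we use only $M=\max_j(1/X_j)$. First let $d=2$, and put $\lambda=2-2^{1/\alpha}\in[\eta,2\eta]$. Under $\wt P$, the variable $M$ has density
\[
g_\lambda(t)=2e^{-t}-(2-\lambda)e^{-(2-\lambda)t},
\]
and under $P$ it has density $g_0(t)\le2t$. For $\lambda\le t\le1/4$,
\[
g_\lambda(t)-g_0(t)=\int_{2-\lambda}^2(1-bt)e^{-bt}\dd b\in[\lambda/4,\lambda],
\]
so that $g_\lambda(t)+g_0(t)\le5t$. Therefore
\[
H^2\ge\int_\lambda^{1/4}\frac{(\lambda/4)^2}{10t}\dd t=\frac{\lambda^2}{160}\log\frac1{4\lambda}\ge c\Psi_2(\eta^2).
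\]

Now let $d\ge3$. The variables $f_j=Z_j^{1/\alpha}/\Gamma(\eta)$ are spectral functions of $\wt P$. Since $\Gamma(\eta)\le1/\eta$, the number $\chi=\EE\min_jf_j$ satisfies
\[
(1-1/e)^d\eta\le\chi\le1 .
\]
In the spectral representation, $\min_jX_j$ dominates the $1$-Fr\'echet variable with spectral function $\min_jf_j$, whose scale is $\chi$. Thus, for $t=(\chi/8)^{1/(d-1)}$,
\[
\wt P(M\le t)\ge1-e^{-\chi t}\ge\chi t/2,\qquad P(M\le t)\le t^d=\chi t/8 .
\]
Hence $H^2\ge(\sqrt{\chi t/2}-\sqrt{\chi t/8})^2=(\chi/8)^{d/(d-1)}$, which proves \eqref{eq:sharp}.
\end{Example}

The next example is the $d$-variate version of the model that Wang (2011) singled out as the worst case for the gamma test.

\begin{Example}[No dimension-free modulus]\label{ex:dim}
Let
\[
X_j=\rho Z_j\vee(1-\rho)Z_0,\qquad j=1,\dots,d,
\]
and let $P,\wt P$ correspond to distinct $\rho,\wt\rho\in(0,1)$. With $b=(1-\rho)/\rho$, the ratio vector is a fixed function of $(bZ_0,Z_1,\dots,Z_d)$. So for every $d$,
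\[
h^2\le2-\frac{4(b\wt b)^{1/2}}{b+\wt b},
\]
which tends to zero as $\wt\rho\to\rho$.

On the other hand, the infinite sequence $(X_j)_{j\ge1}$ determines $\rho$ almost surely. Indeed, for every integer $x>(1-\rho)Z_0$, the limiting proportion of indices with $X_j\le x$ is $e^{-\rho/x}$. The laws of the two infinite sequences are thus mutually singular. By martingale convergence, $H^2\to2$ as $d\to\infty$. So in high dimensions $h$ can be arbitrarily small while $H$ is arbitrarily close to its maximum.
\end{Example}

\begin{Example}[The uniform ratio index]
Let $d=2$. Proposition 1 of Wang (2011), at threshold zero, gives
\[
\frac{G(\log t)}{1-G(\log t)}=\frac{t\int f_2\ind\{f_1\le tf_2\}\,\dd\nu}{\int f_1\ind\{f_1>tf_2\}\,\dd\nu}.
\]
For the logistic model these odds equal $t^\alpha$. So $\alpha_*$ is the ratio tail index $\alpha$, and $\Lambda(P)$ is of order $\log(e\alpha/(\alpha-1))$.

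The mixed model has $V(x)=1/x_1+1/x_2-k/(x_1+x_2)$. Wang showed that its ratio tail index is $1$ for $k<1$ and $2$ for $k=1$. Hence $\Lambda(P)=\infty$ for $k<1$. For $k=1$ the odds are $t^2(t+2)/(2t+1)$, with logarithmic slope
\[
2-\frac{3t}{(t+2)(2t+1)} .
\]
Thus $\alpha_*=5/3$ and $\Lambda(P)<\infty$.

Finally, suppose that $S$ is finite and that $X_1,X_2$ are not almost surely equal. Then the odds divided by $t$ are piecewise constant. So $\alpha_*=1$ and $\Lambda(P)=\infty$, even when the ratio is bounded.
\end{Example}

\section{Tests and Estimators Based on Ratios}\label{sec:tests}

For distinct $P,\wt P\in\F_d$, let $N$ be the least number of independent copies of $X$ for which some test between $P$ and $\wt P$ has error probabilities summing to at most $1/2$. Define $N_R$ in the same way for tests that see only the ratio vectors.

\begin{Coro}\label{coro:test}
For all distinct $P,\wt P\in\F_d$,
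\[
N\le N_R\le C\begin{cases}N\log(eN),&d=2,\\N^{2-2/d},&d\ge3.\end{cases}
\]
For the pairs in Example~\ref{ex:logistic}, $N\to\infty$ as $\eta\to0$, and $N_R$ is at least $c$ times this upper bound. The constants depend only on $d$.
\end{Coro}
\begin{proof}
With $n$ full observations, the least sum of error probabilities lies between $1-\sqrt n\,H$ and $(1-H^2/2)^n$. Hence $1/(4H^2)\le N\le4/H^2$, and the same bounds hold for $N_R$ with $h$ in place of $H$. Theorem~\ref{thm:main}(i) gives $1/N\le C\Psi_d(1/N_R)$, which inverts to the stated bound.

In Example~\ref{ex:logistic}, \eqref{eq:sharp} gives $N_R\ge c\eta^{-2}$ and $N\le C/\Psi_d(\eta^2)$. These imply the reverse bound. Finally, $H\to0$ as $\eta\to0$ by Theorem~\ref{thm:main}(i), so $N\to\infty$.
\end{proof}

Take $d=2$ and let $P$ be independence. Against each alternative, some test based on ratios is then within a logarithmic factor of the optimal sample size. The inconsistency of the gamma test in Wang's worst case is therefore due to its statistic, and not to the use of ratios. However, no other statistic of the ratios can remove the logarithmic factor against logistic alternatives close to independence.

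Theorem~\ref{thm:main} applies to estimation as well. We use a result of Le Cam (1973) and Birg\'e (1983). Suppose that a family of laws has a Hellinger $\delta$-net with at most $\exp(n\delta^2)$ elements, where $n\delta^2\ge1$. Then some estimator based on $n$ observations, with values in the net, has squared Hellinger risk at most $C\delta^2$ over the family.

\begin{Coro}
Suppose $\mathcal M\subset\F_d$ contains a Hellinger $\delta$-net of itself with at most $\exp(n\delta^2)$ elements, where $n\delta^2\ge1$. Then some estimator $\widehat P$ based on $n$ ratio vectors satisfies
\[
\sup_{P\in\mathcal M}\EE\,\mathsf H^2(\widehat P,P)\le C\Psi_d(\delta^2).
\]
\end{Coro}
\begin{proof}
The ratio laws of the net form a $\delta$-net for the ratio laws of $\mathcal M$. Estimate $\mu$ by an element of this net with risk at most $C\delta^2$, and let $\widehat P$ be the corresponding law in $\mathcal M$. Then apply Theorem~\ref{thm:main}(i) and Jensen's inequality.
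\end{proof}

\section{Proof of Proposition~\ref{prop:1}}\label{sec:proof}

We prove that, for every $s>0$ and every Borel set $A\subset\Theta$,
\begin{equation}\label{eq:mellin}
\EE[W^s\ind_A(R)]=\Gamma(s)\sum_{k=1}^ds^km_k(A).
\end{equation}
We obtain this by realizing $V^{-s}$ as a distribution function in two ways: from a scale mixture of $X$, and from a Poisson process built out of $\mu$. This is an analogue for maxima of the identity of Cifarelli and Regazzini (1990) for Dirichlet means. Decomposing a Poisson maximum according to the points that attain it is a standard device; see Dombry and \'Eyi-Minko (2013) and Dombry et al.\ (2018).

\medskip\noindent{\it The scale mixture.} Fix $s>0$ and define a measure on $(0,\infty)^d$ by
\[
Q_s(B)=\frac1{\Gamma(s)}\int_0^\infty\PP(tX\in B)\,t^{s-1}\dd t .
\]
Since $\PP(tX\le x)=e^{-tV(x)}$, we have $Q_s((0,x])=V(x)^{-s}$.

\medskip\noindent{\it The Poisson maximum.} Let $\{(t_i,r^i)\}$ be a Poisson process on $(0,1]\times\Theta$ with intensity $st^{-1}\dd t\,\mu(\dd r)$. Put $y^i=t_ir^i$ and $Y=\bigvee_iy^i$.

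For $x\in(0,\infty)^d$, the mean number of points with $y^i\not\le x$ is $s\int(\phi_x)_+\dd\mu$, which is finite. There are infinitely many points in total, all with positive coordinates. So each $Y_j$ is positive, finite and attained. It is attained by only one point, because the $j$th coordinates form a Poisson process with diffuse intensity.

If $x_d\le1$, then $\phi_x\ge0$ on $\Theta$, and \eqref{eq:logV} gives
\begin{equation}\label{eq:Y}
\PP(Y\le x)=\exp\Big(-s\int\phi_x\,\dd\mu\Big)=V(x)^{-s}.
\end{equation}
Also $Y_d\le1$. Hence the law of $Y$ is the restriction of $Q_s$ to $\{x_d\le1\}$.

\medskip\noindent{\it Comparison.} The points that attain some coordinate of $Y$ form an essential family with between $1$ and $d$ members. As there are no ties, it is the only essential subfamily whose maximum dominates all the remaining points.

We apply the multivariate Mecke equation (Last and Penrose, 2018, Theorem 4.4). It evaluates the mean of a sum over ordered $k$-tuples of distinct points as an integral against the $k$th power of the intensity, with the remaining points replaced by a copy of the whole process. For measurable $\psi\ge0$, writing $y=\bigvee_{i\le k}t_ir^i$, it gives
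\[
\EE\psi(Y)=\sum_{k=1}^d\frac{s^k}{k!}\int_{((0,1]\times\Theta)^k}\ind\{(t_ir^i)_{i\le k}\text{ is essential}\}\,\psi(y)\,\PP(Y\le y)\prod_{i=1}^k\frac{\dd t_i}{t_i}\,\mu(\dd r^i).
\]
Here $y_d=\max_it_i\le1$, so \eqref{eq:Y} applies. Choose
\[
\psi(x)=V(x)^s\,\ind\{x/x_d\in A,\ 1/e<x_d\le1\}.
\]
The powers of $V$ cancel, and $\EE\psi(Y)=\sum_ks^km_k(A)$. On the other hand, $V(tX)=W/t$, so
\[
\EE\psi(Y)=\int\psi\,\dd Q_s=\frac1{\Gamma(s)}\EE\Big[W^s\ind_A(R)\int_0^\infty\ind\{1/e<tX_d\le1\}\frac{\dd t}t\Big].
\]
The inner integral equals one. This proves \eqref{eq:mellin}.

\medskip\noindent{\it Inversion.} All terms in \eqref{eq:mellin} are nonnegative, so $\mu(A)=0$ implies $m_k(A)=0$. Let $a_k=\dd m_k/\dd\mu$. By \eqref{eq:mellin} and \eqref{eq:pi}, for $\mu$-almost every $r$ a regular conditional law of $W$ satisfies
\[
\EE[W^s\mid R=r]=\Gamma(s)\sum_{k=1}^ds^ka_k(r)=\int_0^\infty w^sq_r(w)e^{-w}\dd w
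\]
for all rational $s>0$. By continuity, this holds for all $s>0$. A signed measure on $(0,\infty)$ is determined by its Mellin transform on an open interval of absolute convergence. So the conditional law of $W$ is $q_r(w)e^{-w}\dd w$, and in particular $q_r\in\mathcal Q$. \qed

\section{Discussion}\label{sec:discussion}

\noindent{\it Thresholds and marginals.} Our results concern the plain ratios of an exactly Fr\'echet vector with known marginals. Some normalization is necessary, since $X$ and $2X$ have the same ratios. Zhang (2008) and Wang (2011) also consider the thresholded ratio $\max(X_1,u)/\max(X_2,u)$, and Zhang considers ratios of rank scores. These are not functions of $R$, and our bounds make no claim about them.

\medskip\noindent{\it The loss at a given law.} Theorem~\ref{thm:main} settles the worst case in each fixed dimension, up to constants. We have not determined how fast $C_d$ must grow; Example~\ref{ex:dim} shows only that it is unbounded. Theorem~\ref{thm:local} describes each individual law, but only for $d=2$. Its upper bound rests on Hardy's inequality, which uses the ordering of the real line. For $d\ge3$, the argument of Lemma~\ref{lem:coef} works for every exponent below $2$, but not for the exponent $2$ itself.

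\begin{Ques}
Let $d\ge3$. For which $P\in\F_d$ is $H/h$ bounded over all $\wt P\in\F_d$ different from $P$? In particular, is it bounded when $P$ is logistic with $\alpha>1$?
\end{Ques}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\item Cap\'era\`a, P., Foug\`eres, A.-L. and Genest, C. (1997). A nonparametric estimation procedure for bivariate extreme value copulas. {\it Biometrika} 84, 567--577.
\item Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. {\it Ann. Statist.} 18, 429--442.
\item de Haan, L. (1984). A spectral representation for max-stable processes. {\it Ann. Probab.} 12, 1194--1204.
\item Dombry, C. and \'Eyi-Minko, F. (2013). Regular conditional distributions of continuous max-infinitely divisible random fields. {\it Electron. J. Probab.} 18, no.~7.
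\item Dombry, C., Ribatet, M. and Stoev, S. (2018). Probabilities of concurrent extremes. {\it J. Amer. Statist. Assoc.} 113, 1565--1582.
\item Ghoudi, K., Khoudraji, A. and Rivest, L.-P. (1998). Propri\'et\'es statistiques des copules de valeurs extr\^emes bidimensionnelles. {\it Canad. J. Statist.} 26, 187--197.
\item Hashorva, E. (2025). Kolmogorov and Wasserstein distances between max-stable distributions. arXiv:2510.18094.
\item Last, G. and Penrose, M. (2018). {\it Lectures on the Poisson Process}. Cambridge University Press.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} 1, 38--53.
\item Pickands, J. (1981). Multivariate extreme value distributions. {\it Bull. Inst. Internat. Statist.} 49, 859--878.
\item Remez, E. J. (1936). Sur une propri\'et\'e des polyn\^omes de Tchebycheff. {\it Comm. Inst. Sci. Kharkow} 13, 93--95.
\item Shi, D. (1995). Fisher information for a multivariate extreme value distribution. {\it Biometrika} 82, 644--649.
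\item Tawn, J. A. (1988). Bivariate extreme value theory: models and estimation. {\it Biometrika} 75, 397--415.
\item Tawn, J. A. (1990). Modelling multivariate extreme value distributions. {\it Biometrika} 77, 245--253.
\item Wang, Y. (2011). On the regular variation of ratios of jointly Fr\'echet random variables. arXiv:1102.0771.
\item Zhang, D., Wells, M. T. and Peng, L. (2008). Nonparametric estimation of the dependence function for a multivariate extreme value distribution. {\it J. Multivariate Anal.} 99, 577--588.
\item Zhang, Z. (2008). Quotient correlation: a sample based alternative to Pearson's correlation. {\it Ann. Statist.} 36, 1007--1030.
\end{list}

\end{document}
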